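\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\new}{New}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\as}{{\alpha^\star}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf On cap inequalities and a Newton-polytope-type characterization of coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bajbar and Sekiguchi derived the coercivity of a polynomial from strict affine-linear inequalities attached to the vertices of its Newton polytope at infinity. We replace these by weaker, non-strict linear inequalities attached to caps of that polytope. On the convex cone of polynomials which they generate, coercivity is characterized by an explicit rational polytope. This polytope also gives the exact order of growth and the terms that can be added with arbitrary coefficients. The cone contains every polynomial covered by the criteria of Bajbar--Sekiguchi, Bajbar--Stein and Mikhailov--Gindikin. It also reaches the case excluded by all of them, in which face polynomials have zeros in the real torus. In particular, we determine which sums of nonnegative circuit polynomials are coercive. For a fixed number of variables and a fixed order, the basic form of the criterion is checkable in polynomial time, even with exponents in binary. For arbitrarily many variables, coercivity is coNP-complete already for quartic sums of binomial squares.
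\end{abstract}

\section{Introduction}

A polynomial $f\in\R[x]=\R[x_1,\dots,x_n]$ is \emph{coercive} if $f(x)\to+\infty$ as $\|x\|\to\infty$; we use the maximum norm. Such a polynomial attains its minimum on every nonempty closed set, and a polynomial map $F$ is proper exactly when $\sum_jF_j^2$ is coercive. Ahmadi and Zhang \cite{AZ} showed that testing coercivity is NP-hard for quartics, and gave a complete hierarchy of semidefinite certificates whose size grows with the degree. Our subject is the other line of work \cite{BS,BSk}, in which coercivity is read off from the exponents and from simple inequalities in the coefficients.

The rest of this section recalls the known criteria. In Section~\ref{sec:main} we define the cone of cap positive polynomials. Our main result, Theorem~\ref{thm:main}, gives a necessary and sufficient condition for coercivity on this cone, together with the exact growth. Corollary~\ref{cor:faces} sharpens the main theorem of \cite{BSk}, and in Examples~\ref{ex:binary} and~\ref{ex:pop} the admissible range of a coefficient grows by an unbounded factor. Theorem~\ref{thm:complete} identifies the classical nondegenerate case inside the cone. Theorem~\ref{thm:sonc} and Example~\ref{ex:rob} go beyond that case, and Theorem~\ref{thm:complexity} deals with complexity. Section~\ref{sec:fin} describes the limits of the method.

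Write $f=\sum_{\alpha\in A(f)}f_\alpha x^\alpha$, where $A(f)\subseteq\N_0^n$ is the support of $f$, and put $f^S=\sum_{\alpha\in A(f)\cap S}f_\alpha x^\alpha$ for $S\subseteq\R^n$. The \emph{Newton polytope at infinity} is $\new_\infty(f)=\conv(A(f)\cup\{0\})$. As in \cite{BS}, let $V(f)$ be the set of its nonzero vertices and $\G(f)$ the set of its nonempty faces that do not contain $0$. The set $D(f)$ consists of the points of $A(f)\setminus V(f)$ lying on a face in $\G(f)$. By \cite[Th.~2.8]{BS}, a coercive polynomial satisfies
\begin{itemize}
\item[(C1)] $V(f)\subseteq2\N_0^n$,
\item[(C2)] $f_\alpha>0$ for $\alpha\in V(f)$,
\item[(C3)] $V(f)$ contains a positive even multiple of each unit vector $e_i$.
\end{itemize}

For $\as\in D(f)$ put $f^-_\as=\max\{0,-f_\as\}$ if $\as\in2\N_0^n$, and $f^-_\as=|f_\as|$ otherwise. \emph{Barycentric coordinates} of $\as$ are numbers $\lambda(\as,\alpha)\ge0$, $\alpha\in V(f)$, with sum $1$ and $\sum_\alpha\lambda(\as,\alpha)\alpha=\as$. They are supported on any face that contains $\as$. They are \emph{minimal} if their support is affinely independent. The following is the result that we improve.

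\begin{theorem}[{Bajbar and Sekiguchi \cite[Th.~2.2]{BSk}}]\label{thm:BSk}
Suppose that $f$ satisfies {\rm(C1)--(C3)} and that, for some minimal barycentric coordinates,
\begin{equation}\label{eq:BSk}
f_\alpha>\sum_{\as\in D(f)}f^-_\as\,\lambda(\as,\alpha)\qquad\text{for all }\alpha\in V(f).
\end{equation}
Then $f$ is coercive.
\end{theorem}

The earlier criterion \cite[Th.~3.4]{BS} of Bajbar and Stein, in the form given in \cite[Th.~2.4]{BSk}, has in place of \eqref{eq:BSk} the inequality
\begin{equation}\label{eq:BS}
\sum_{\as\in D(f)}\frac{f^-_\as}{\Theta_\as}<1,\qquad
\Theta_\as=\prod_{\lambda(\as,\alpha)>0}\Big(\frac{f_\alpha}{\lambda(\as,\alpha)}\Big)^{\lambda(\as,\alpha)}.
\end{equation}

Let $\T=(\R\setminus\{0\})^n$. Its connected components are the \emph{orthants}, and the points of $\{\pm1\}^n$ are the \emph{sign vectors}. We call $f$ \emph{face positive} if $f^G>0$ on $\T$ for every $G\in\G(f)$. By the arithmetic-geometric mean inequality, both criteria above imply face positivity. They are therefore explicit tests for the hypothesis of a classical theorem.

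\begin{theorem}[{Mikhailov \cite{Mi}, Gindikin \cite{Gi}; see \cite[Lemma~3.4]{PP}}]\label{thm:MG}
A face positive polynomial that satisfies {\rm(C3)} is coercive.
\end{theorem}

If $f$ is coercive, then $f^G\ge0$ for all $G\in\G(f)$. Theorem~\ref{thm:MG} thus leaves open the case in which some $f^G$ has a zero in $\T$. Then the terms below the faces matter, and $\new_\infty(f)$ no longer describes the growth of $f$. Polynomials of this kind have been compared with monomials by means of their quasi-homogeneous layers; see \cite{Ka} and its references. We also use layers, but we control them by linear inequalities in the coefficients. For the order of growth and its relation to stability, see \cite{BS2,BB}.

A \emph{circuit polynomial} \cite{IdW} has the form $g=\sum_{\alpha\in W}g_\alpha x^\alpha+g_\as x^\as$. Here the vertex set $W\subseteq2\N_0^n$ is affinely independent with $|W|\ge2$, the coefficients $g_\alpha$, $\alpha\in W$, are positive, and $\as$ lies in the relative interior of $\conv W$. We also admit a single term $g_\alpha x^\alpha$ with $g_\alpha>0$ and $W=\{\alpha\}\subseteq 2\N_0^n$. A sum of nonnegative circuit polynomials is called \emph{SONC}.

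Our inequalities test the coefficients against truncated powers $r_+^k=\max\{r,0\}^k$. This device comes from the theory of higher-order convexity and stochastic dominance \cite{KS}. For $k=1$ in several variables it underlies the lift zonoid order \cite{KM}. The link between dominance of high order and Laplace transforms, which is behind Theorem~\ref{thm:complete}, is known for distributions on the line \cite{Th}. What we add is a local form of these inequalities and the proof that it determines the growth of $f$.

As in \cite{PP}, estimates will be reduced to curves. The next statement combines semialgebraic choice \cite[Ch.~6]{vdD} with the Puiseux expansion of a semialgebraic function of one variable \cite[Ch.~3]{BPR}.

\begin{lemma}[Curve selection]\label{lem:curve}
Let $X\subseteq[1,\infty)\times\T$ be semialgebraic, with a nonempty fibre over every $t\ge1$. Then there are $a\in\T$, $w\in\R^n$ and points $(t,x(t))\in X$, $t\geq 1$, such that
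\begin{equation}\label{eq:curve}
\lim_{t\to\infty}t^{-w_i}x_i(t)=a_i\qquad(i=1,\dots,n).
\end{equation}
\end{lemma}

\section{Main results}\label{sec:main}

For $c\in\T$ and $w,y\in\R^n$ we write $ct^w=(c_it^{w_i})_i$ and $ce^y=(c_ie^{y_i})_i$. For $\beta\in\R^n_{\ge0}$ we write $|x|^\beta=\prod_i|x_i|^{\beta_i}$, with $0^0=1$. The \emph{layers} of $f$ in direction $w$ are the polynomials $f_{w,s}=\sum_{\ip w\alpha=s}f_\alpha x^\alpha$, so that $f(ct^w)=\sum_sf_{w,s}(c)\,t^s$. Put
\[
d(f,c,w)=\max\big(\{0\}\cup\{s\mid f_{w,s}(c)\ne0\}\big).
\]
This is the least $s\ge0$ with $f(ct^w)=O(t^s)$ as $t\to\infty$. It is positively homogeneous in $w$.

\begin{definition}[Growth polytope]
Let
\[
K_c(f)=\{w\in\R^n\mid d(f,c,w)\le1\},\qquad K(f)=\bigcup_{c\in\T}K_c(f).
\]
The \emph{growth polytope} of $f$ is the polar set
\[
P(f)=K(f)^\circ=\{\beta\in\R^n\mid\ip w\beta\le1\text{ for all }w\in K(f)\}.
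\]
We denote by $q(f)$ the largest $q\ge0$ with $qe_1,\dots,qe_n\in P(f)$. Equivalently, $1/q(f)=\sup\{\max_iw_i\mid w\in K(f)\}$.
\end{definition}

A \emph{cell} is a maximal subset of $\R^n$ on which each of the functions $\ip w\alpha-1$ and $\ip w{\alpha-\alpha'}$, for $\alpha,\alpha'\in A(f)$, has a constant sign in $\{-,0,+\}$. There are finitely many cells, and their closures are rational polyhedra.

\begin{lemma}\label{lem:P}
Let $f\in\R[x]$.
\begin{itemize}
\item[(a)] Each $K_c(f)$ is a union of closed cells, is star-shaped with respect to $0$, and contains $\new_\infty(f)^\circ$. The set $P(f)$ is a rational polytope with $0\in P(f)\subseteq\new_\infty(f)$.
\item[(b)] One has $q(f)=0$ if and only if $d(f,c,v)=0$ for some $c\in\T$ and some $v$ with a positive entry. In this case $f$ is not coercive.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $w\in K_c(f)$, and let $w'$ lie in the closure of the cell of $w$. For $\alpha,\alpha'\in A(f)$, the inequality $\ip{w'}\alpha>1$ implies $\ip w\alpha>1$, and $\ip w\alpha=\ip w{\alpha'}$ implies $\ip{w'}\alpha=\ip{w'}{\alpha'}$. Hence each layer $f_{w',s'}$ with $s'>1$ is a sum of layers $f_{w,s}$ with $s>1$. It vanishes at $c$, so $w'\in K_c(f)$. Homogeneity of $d$ gives star-shapedness. A vector in $\new_\infty(f)^\circ$ has no layer above level $1$ and so lies in $K_c(f)$. Thus $P(f)$ is a finite intersection of polars of rational polyhedra, and it lies in $\new_\infty(f)^{\circ\circ}=\new_\infty(f)$.

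(b) If $q(f)=0$, some coordinate $w_i$ is unbounded above on a closed cell contained in some $K_c(f)$. This closed cell contains a half-line $w^0+\R_{\ge0}v$ with $v_i>0$. Since $K_c(f)$ is closed and star-shaped, it contains $\R_{\ge0}v$, which means $d(f,c,v)=0$. Conversely, if $d(f,c,v)=0$ and $v_i>0$, then $\R_{\ge0}v\subseteq K(f)$ and $q(f)=0$. Moreover, $f(ct^v)$ then stays bounded while $\|ct^v\|\to\infty$.
\end{proof}

So $q(f)>0$, the analogue of (C3) for $P(f)$, is always necessary for coercivity. We now state the inequalities under which it is sufficient.

\begin{definition}[Cap inequalities]\label{def:cap}
For $c\in\T$ and an integer $k\ge1$ let
\[
Z_{f,c,k}(w)=\sum_{\alpha\in A(f)}f_\alpha c^\alpha\,(\ip w\alpha-1)_+^k.
\]
We say that $f$ \emph{satisfies $(Z_k)$ at $c$} if $Z_{f,c,k}\ge0$ on some open set containing $K_c(f)$. We call $f$ \emph{cap positive} if for each orthant one can write $f=g_1+\dots+g_m$, where each polynomial $g_j$ satisfies some $(Z_{k_j})$ at some point $c_j$ of that orthant.
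\end{definition}

The inequality $Z_{f,c,k}(w)\ge0$ is linear in the coefficients, and it involves only the exponents in the cap $\{\ip w\alpha>1\}$ of $\new_\infty(f)$. The set $K_c(f)$ depends only on which of the linear equations $f_{w,s}(c)=0$ hold. The cap positive polynomials form a convex cone that contains all constants. The basic case is $m=1$, with the sign vectors as base points.

\begin{remark}[A finite linear system]
Since $Z_{f,c,k}(w)=\sum_{s>1}f_{w,s}(c)(s-1)^k$, the function $Z_{f,c,k}$ vanishes on $K_c(f)$. For $w\in K_c(f)$ and small $v$, the value $Z_{f,c,1}(w+v)$ is therefore the left side of
\begin{equation}\label{eq:finite}
\sum_{\ip w\alpha>1}f_\alpha c^\alpha\ip v\alpha+\sum_{\ip w\alpha=1}f_\alpha c^\alpha\ip v\alpha_+\ \ge\ 0.
\end{equation}
This expression depends on $w$ only through its cell. In $v$ it is linear on each of the pointed cones cut out by the coordinate hyperplanes and the hyperplanes $\alpha^\perp$, $0\ne\alpha\in A(f)$. Hence $(Z_1)$ at $c$ is the finite system \eqref{eq:finite}, with one $w$ from each cell in $K_c(f)$ and one $v$ from each extreme ray of these cones.
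\end{remark}

The next lemma is the main step. It shows that the layers which cancel at $c$ cannot cancel a lower layer along a perturbed curve.

\begin{lemma}\label{lem:key}
Let $g$ satisfy $(Z_k)$ at $c$, let $a$ lie in the orthant of $c$, and let $w\in\R^n$. If $x(t)$ satisfies \eqref{eq:curve}, $\delta>0$ and $\delta\ge d(g,c,w)$, then
\[
\liminf_{t\to\infty}t^{-\delta}g(x(t))\ge0.
\]
The inequality is strict if $g_{w,\delta}(c)\ne0$ or $g_{w,\delta}(a)\ne0$. Furthermore, $d(g,a,w)\ge d(g,c,w)$.
\end{lemma}

\begin{proof}
Let $T=\log t$ be large. Write $x(t)=ce^y$ with $y=Tw+u$. Then $u=u(T)$ converges to the vector $u^0$ defined by $a=ce^{u^0}$. Put $b_\alpha=g_\alpha c^\alpha$ and
\[
S_T(s)=\sum_{\alpha\in A(g)} b_\alpha(\ip y\alpha-s)_+^k .
\]
The identity $k!\,e^z=\int_\R(z-s)_+^ke^s\,ds$ gives
\begin{equation}\label{eq:laplace}
k!\,g(x(t))=\int_\R S_T(s)e^s\,ds.
\end{equation}

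The compact segment $[0,w/\delta]$ lies in $K_c(g)$. So there is $\rho>0$ such that $Z_{g,c,k}\ge0$ within distance $\rho$ of it. Choose $\gamma\in(0,\delta)$ with $\|w/\gamma-w/\delta\|<\rho/2$. For large $T$ and all $s\ge\gamma T$, the point $y/s=(T/s)w+u/s$ is within distance $\rho$ of the segment. Therefore
\begin{equation}\label{eq:Spos}
S_T(s)=s^kZ_{g,c,k}(y/s)\ge0\qquad(s\ge\gamma T).
\end{equation}
For $r\ge0$ we have $|S_T(\gamma T-r)|\le C(T+r)^k$, with $C$ independent of $T$ and $r$. The range $s\le\gamma T$ thus contributes $O(T^ke^{\gamma T})=o(t^\delta)$ to \eqref{eq:laplace}.

Fix $L>1+\max_\alpha|\ip{u^0}\alpha|$ and put $I(T)=\int_{-L}^LS_T(\delta T+r)\,dr$. For large $T$ we have $\delta T-L\ge\gamma T$, so the integrand is nonnegative. By \eqref{eq:laplace} and \eqref{eq:Spos},
\begin{equation}\label{eq:I}
k!\,t^{-\delta}g(x(t))\ge e^{-L}I(T)-o(1).
\end{equation}
This proves the first assertion.

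Now let $\psi$ be a smooth function supported in $[-L,L]$. Taylor's formula gives $k!\,\psi(z)=\int_{-L}^L\psi^{(k+1)}(r)(z-r)_+^k\,dr$ for all $z\in\R$. Using \eqref{eq:Spos} again, we get
\[
k!\,\Big|\sum_\alpha b_\alpha\psi(\ip y\alpha-\delta T)\Big|
=\Big|\int_{-L}^L\psi^{(k+1)}(r)S_T(\delta T+r)\,dr\Big|
\le\|\psi^{(k+1)}\|_\infty I(T).
\]
If $\ip w\alpha\ne\delta$, then $|\ip y\alpha-\delta T|\to\infty$, and the term of $\alpha$ eventually vanishes. The sum on the left therefore converges to
\[
\sum_{\ip w\alpha=\delta}b_\alpha\psi(\ip{u^0}\alpha).
\]
This limit equals $g_{w,\delta}(c)$ if $\psi=1$ on $[1-L,L-1]$. It equals $g_{w,\delta}(a)$ if $\psi(z)=e^z$ on that interval. If one of the two numbers is nonzero, then $\liminf I(T)>0$, and \eqref{eq:I} gives the strict inequality.

The last assertion is trivial if $d(g,c,w)=0$. Otherwise apply the strict inequality with $\delta=d(g,c,w)$ and $x(t)=at^w$.
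\end{proof}

\begin{theorem}[Characterization of coercivity and growth]\label{thm:main}
Let $f\in\R[x]$ be cap positive.
\begin{itemize}
\item[(a)] The polynomial $f$ is coercive if and only if $q(f)>0$. In this case $q(f)$ is the largest $q$ with $\liminf_{\|x\|\to\infty}f(x)/\|x\|^q>0$.
\item[(b)] A vector $\beta\in\R_{\ge0}^n$ lies in $P(f)$ if and only if there is $C>0$ with
\begin{equation}\label{eq:growth}
|x|^\beta\le C\,(f(x)+C)\qquad\text{for all }x\in\R^n.
\end{equation}
\item[(c)] Let $f$ be coercive and let $B\subseteq\N_0^n$ be finite. Then $f+h$ is coercive for all $h$ with $A(h)\subseteq B$ if and only if $B\subseteq\theta P(f)$ for some $\theta\in(0,1)$.
\item[(d)] If $f$ itself satisfies $(Z_k)$ at one point $c_O$ of each orthant $O$, then $K(f)=\bigcup_OK_{c_O}(f)$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (b). If \eqref{eq:growth} holds and $w\in K_c(f)$, then $|ct^w|^\beta=O(t)$. Hence $\ip w\beta\le1$, and $\beta\in P(f)$.

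For the converse, note that \eqref{eq:growth} persists when $C$ is increased, and that $|x|^\beta$ is convex in $\beta$ for $x\in\T$. We may therefore assume that $\beta$ is a vertex of $P(f)$, and so rational. Suppose that \eqref{eq:growth} fails for every $C=t\ge1$. By continuity it fails at a point of $\T$. Lemma~\ref{lem:curve} yields $a$, $w$ and $x(t)$ with \eqref{eq:curve} and
\begin{equation}\label{eq:bad}
f(x(t))<t^{-1}|x(t)|^\beta-t.
\end{equation}
Take the decomposition $f=\sum_jg_j$ and the points $c_j$ for the orthant of $a$, and let $\delta=\max_jd(g_j,a,w)$. For every $s>d(f,a,w)$ we have $w/s\in K(f)$. Hence
\[
\ip w\beta\le d(f,a,w)\le\delta,
\]
and $|x(t)|^\beta=O(t^\delta)$. By the last assertion of Lemma~\ref{lem:key}, $\delta\ge d(g_j,c_j,w)$ for all $j$.

If $\delta>0$, apply Lemma~\ref{lem:key} to every $g_j$. For at least one $j$ we have $(g_j)_{w,\delta}(a)\ne0$, so $\liminf t^{-\delta}f(x(t))>0$. This contradicts \eqref{eq:bad}. If $\delta=0$, apply the lemma with $1$ in place of $\delta$. It gives $\liminf t^{-1}f(x(t))\ge0$, whereas \eqref{eq:bad} gives $f(x(t))\le-t+o(1)$. This proves (b).

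(a) Necessity is Lemma~\ref{lem:P}(b). Let $q>0$. By (b), applied to the vectors $qe_i$, we have $q\le q(f)$ if and only if $\|x\|^q\le C(f(x)+C)$ on $\R^n$ for some $C>0$. The latter is equivalent to $\liminf f(x)/\|x\|^q>0$.

(c) If $B\subseteq\theta P(f)$, then (b) gives $|h|\le C'(f+C)^\theta$, so $f+h$ is coercive. Conversely, suppose that $\ip w\beta\ge1$ for some $\beta\in B$, $c\in\T$ and $w\in K_c(f)$. For large $M$, the polynomial $f-Mc^\beta x^\beta$ tends to $-\infty$ along $ct^w$ and is not coercive. So if all $f+h$ are coercive, then $\ip w\beta<1$ on $K(f)$ for each $\beta\in B$. Since $K(f)$ is a finite union of closed polyhedra, the suprema are attained. They are thus bounded by some $\theta\in(0,1)$.

(d) By Lemma~\ref{lem:key}, $K_a(f)\subseteq K_{c_O}(f)$ for all $a\in O$.
\end{proof}

We now compare Theorem~\ref{thm:main} with the criteria of the introduction. When no face polynomial cancels at $c$, the cap inequalities split up face by face.

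\begin{lemma}\label{lem:faces}
Suppose that $f^G(c)>0$ for all $G\in\G(f)$. Then $K_c(f)=\new_\infty(f)^\circ$, and $(Z_k)$ holds at $c$ if and only if
\begin{equation}\label{eq:faces}
\sum_{\alpha\in A(f)\cap G}f_\alpha c^\alpha\ip v\alpha_+^k\ge0\qquad\text{for all }G\in\G(f),\ v\in\R^n.
\end{equation}
If both $f^G(c)>0$ and \eqref{eq:faces} hold for all $G\in\G(f)$ and all sign vectors $c$, then $f$ is cap positive and $P(f)=\new_\infty(f)$. Under {\rm(C3)} it is then coercive.
\end{lemma}

\begin{proof}
If $w\notin\new_\infty(f)^\circ$, the top layer of $f$ lies above level $1$ and equals $f^G$ for some $G\in\G(f)$. Hence $w\notin K_c(f)$. If $w\in\new_\infty(f)^\circ$, the set $G=\{\alpha\in\new_\infty(f)\mid\ip w\alpha=1\}$ is empty or belongs to $\G(f)$, and every face in $\G(f)$ arises in this way. For small $v$, the value $Z_{f,c,k}(w+v)$ is the sum in \eqref{eq:faces}, which is positively homogeneous in $v$. The remaining claims follow from Theorem~\ref{thm:main}(d) and (a).
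\end{proof}

\begin{corollary}[Sharpening of Theorem~\ref{thm:BSk}]\label{cor:faces}
Let $f$ satisfy {\rm(C1)--(C3)}. Suppose that for each $G\in\G(f)$ there are barycentric coordinates $\lambda_G$ with
\begin{equation}\label{eq:weak}
f_\alpha\ge\sum_{\as\in D(f)\cap G}f^-_\as\,\lambda_G(\as,\alpha)\qquad\text{for all }\alpha\in V(f)\cap G,
\end{equation}
where the inequality is strict for at least one vertex of $G$. Then $f$ satisfies $(Z_1)$ at all sign vectors and is coercive.
\end{corollary}

\begin{proof}
Let $\sigma$ be a sign vector and let $\varphi\ge0$ be convex on $G$. Since $f_\as\sigma^\as\ge-f^-_\as$, Jensen's inequality gives
\[
\sum_{\alpha\in A(f)\cap G}f_\alpha\sigma^\alpha\varphi(\alpha)\ge
\sum_{\alpha\in V(f)\cap G}\Big(f_\alpha-\sum_{\as\in D(f)\cap G}f^-_\as\lambda_G(\as,\alpha)\Big)\varphi(\alpha).
\]
The choice $\varphi=1$ shows $f^G(\sigma)>0$, and $\varphi(\alpha)=\ip v\alpha_+$ shows \eqref{eq:faces} for $k=1$. Now apply Lemma~\ref{lem:faces}.
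\end{proof}

Since \eqref{eq:BSk} implies \eqref{eq:weak} with all inequalities strict, Theorem~\ref{thm:main} contains Theorem~\ref{thm:BSk}. The full system $(Z_1)$ gains more, for two reasons. It uses cancellation between terms of opposite sign, and it uses positive terms which are not vertices.

\begin{example}\label{ex:binary}
Let $m\ge2$ be even, let $\deg h<2m$, and put
\[
f=x^{2m}+y^{2m}+\theta\,(x^{m+1}y^{m-1}-x^{m-1}y^{m+1})+h(x,y).
\]
Both \eqref{eq:BSk} and \eqref{eq:BS} require $|\theta|<1$. At a sign vector the face polynomials take the values $1$, $1$ and $2$. Parametrize the edge by $(m+j,m-j)$. Then \eqref{eq:faces} with $k=1$ asks that
\[
\varphi(m)+\varphi(-m)\ge|\theta|\,|\varphi(1)-\varphi(-1)|
\]
whenever $\varphi(j)$ is the positive part of an affine function. If, say, $\varphi(1)\ge\varphi(-1)$, convexity gives $\varphi(m)\ge\frac{m+1}2(\varphi(1)-\varphi(-1))$. So $(Z_1)$ proves coercivity for $|\theta|\le(m+1)/2$.
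\end{example}

\begin{example}\label{ex:pop}
Let $n\ge3$, $\nu=2n(n-1)$ and $\theta\ge0$. Consider the form
\[
p_\theta=\sum_{i=1}^nx_i^\nu+n(n-2)\prod_{i=1}^nx_i^{2(n-1)}-\theta\sum_{i=1}^n\prod_{j\ne i}x_j^{2n}.
\]
Condition \eqref{eq:BSk} reads $\theta<1$, and \eqref{eq:BS} reads $\theta<(n-1)/n$. For $\theta>1$ the form is not even SONC. To see this, let $\Lambda(g)$ be the sum of the coefficients of $g$ at the exponents that have a zero entry. For a nonnegative circuit polynomial, $\Lambda(g)$ is either $g(1,\dots,1)$ or a sum of vertex coefficients, so $\Lambda(g)\ge0$. But $\Lambda(p_\theta)=n(1-\theta)$.

With $z_i=\nu w_i-1$ and $z=\sum_iz_i$ we have, at every sign vector $\sigma$,
\[
Z_{p_\theta,\sigma,1}(w)=\sum_i(z_i)_++(n-2)z_+-\frac\theta{n-1}\sum_i(z-z_i)_+.
\]
This is nonnegative for $\theta\le n-1$, by a case of C\^irtoaje's extension \cite{Ci} of Popoviciu's inequality. We include the short argument. For $\theta=n-1$ the expression is even in $(z_1,\dots,z_n)$, because $r_+-(-r)_+=r$. So assume $z\le0$. If $J=\{i\mid z_i<z\}$ is empty, the last sum vanishes. Otherwise
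\[
\sum_i(z-z_i)_+=|J|z-\sum_{i\in J}z_i\le\sum_{i\notin J}z_i\le\sum_i(z_i)_+.
\]

At $\sigma$, the polynomial of a face with $j$ vertices takes the value $j$ if $j\le n-2$, the value $n-1-\theta$ if $j=n-1$, and $n(n-1-\theta)$ if $j=n$. Terms of lower degree do not enter \eqref{eq:faces}. By Lemma~\ref{lem:faces}, $p_\theta+h$ is coercive whenever $\theta<n-1$ and $\deg h<\nu$. The threshold is exact, since $p_\theta(1,\dots,1)\le0$ for $\theta\ge n-1$.
\end{example}

Raising the order $k$ captures all of Theorem~\ref{thm:MG}. The order needed is bounded by a condition number, with no further dependence on the degree or on $n$. Write $\|g\|_1=\sum_\alpha|g_\alpha|$.

\begin{theorem}[Face positive polynomials]\label{thm:complete}
A nonconstant polynomial $f$ is face positive if and only if it is cap positive and $P(f)=\new_\infty(f)$. In this case
\[
\kappa=\max_{G\in\G(f)}\ \sup_{x\in\T}\frac{\|f^G\|_1\max_{\alpha\in A(f)\cap G}|x^\alpha|}{f^G(x)}
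\]
is finite, and $f$ satisfies $(Z_k)$ at all sign vectors for every integer $k\ge\kappa/e$.
\end{theorem}

\begin{proof}
Let $f$ be cap positive with $P(f)=\new_\infty(f)$, and let $G\in\G(f)$. Choose $w\in\new_\infty(f)^\circ$ which equals $1$ on $G$ and is smaller on the rest of $\new_\infty(f)$. Apply \eqref{eq:growth} to a vertex $\beta$ of $G$ and to $x=ct^w$. Dividing by $t$ and letting $t\to\infty$ gives $Cf^G(c)\ge|c|^\beta>0$ for all $c\in\T$.

Conversely, let $f$ be face positive. If the supremum for some $G$ were infinite, Lemma~\ref{lem:curve} would give a curve with \eqref{eq:curve} and
\[
t\,f^G(x(t))<\max_{\alpha\in A(f)\cap G}|x(t)^\alpha|.
\]
Let $s$ be the maximum of $\ip w\cdot$ on $G$. It is attained exactly on a face $G'\in\G(f)$. The right side is $O(t^s)$, while $t^{-s}f^G(x(t))\to f^{G'}(a)>0$. This contradiction shows $\kappa<\infty$.

We shall use
\begin{equation}\label{eq:exp}
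0\le e^{-r}-(1-r/k)_+^k\le\frac1{ek}\qquad(r\ge0).
\end{equation}
The left inequality follows from $1-r/k\le e^{-r/k}$. The difference is $0$ at $r=0$ and at most $e^{-k}\le1/(ek)$ for $r\ge k$. At a critical point in $(0,k)$ we have $e^{-r}=(1-r/k)^{k-1}$, and the difference equals $re^{-r}/k\le1/(ek)$.

By Lemma~\ref{lem:faces} it remains to check \eqref{eq:faces} at a sign vector $\sigma$. This is trivial if $\ip v\cdot\le0$ on $G$. Otherwise scale $v$ so that the maximum on $G$ is $1$. Put $r_\alpha=k(1-\ip v\alpha)\ge0$ and $x=\sigma e^{kv}$. Then $\max_{\alpha\in A(f)\cap G}|x^\alpha|=e^k$ and $\ip v\alpha_+^k=(1-r_\alpha/k)_+^k$. By \eqref{eq:exp},
\[
\sum_{\alpha\in A(f)\cap G}f_\alpha\sigma^\alpha\ip v\alpha_+^k
\ge e^{-k}f^G(x)-\frac{\|f^G\|_1}{ek}
\ge\|f^G\|_1\Big(\frac1\kappa-\frac1{ek}\Big)\ge0.\qedhere
\]
\end{proof}

Thus all criteria of the introduction belong to the case $P(f)=\new_\infty(f)$ of Theorem~\ref{thm:main}. We turn to polynomials whose growth polytope can be smaller. Bajbar and Sekiguchi characterized the coercive circuit polynomials and proposed the study of their sums \cite[Th.~2.6 and Sec.~3]{BSk}. In the next theorem no summand needs to be coercive.

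\begin{theorem}[Coercive SONC polynomials]\label{thm:sonc}
Let $f=\gamma+g_1+\dots+g_m$, where $\gamma\in\R$ and $g_j$ is a nonnegative circuit polynomial with vertex set $W_j$. For $s\ge0$ and $w\in\R^n$ let
\[
J_s(w)=\{j\mid\ip w\alpha>s\text{ for some }\alpha\in W_j\}.
\]
Call $w$ \emph{$s$-flat} if $\ip w\cdot$ is constant on $W_j$ for each $j\in J_s(w)$ and the polynomials $g_j$, $j\in J_s(w)$, have a common zero in $\T$. Then $f$ is cap positive, and $K(f)$ is the set of $1$-flat vectors. Moreover, $f$ is coercive if and only if no $0$-flat vector has a positive entry.
\end{theorem}

\begin{proof}
Single even terms with positive coefficient satisfy $(Z_1)$ at every point. Let $g$ be one of the other $g_j$, with vertex set $W$ and $\as=\sum_{\alpha\in W}\lambda_\alpha\alpha$, where $\lambda_\alpha>0$ and $\sum\lambda_\alpha=1$. By affine independence there are $y\in\R^n$ and $\mu>0$ with
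\[
\ip y\alpha-\log\mu=\log(\lambda_\alpha/g_\alpha)\qquad(\alpha\in W).
\]
For a sign vector $\sigma$ put $c=\sigma e^y$. Then $g_\alpha c^\alpha=\mu\lambda_\alpha$ for $\alpha\in W$, and $g(c)\ge0$ gives $g_\as c^\as\ge-\mu$. By Jensen's inequality, $Z_{g,c,1}\ge0$ on $\R^n$. Hence $f$ is cap positive.

Now let $c\in\T$ be arbitrary. Since all $g_j$ are nonnegative, $d(f,c,w)=\max_jd(g_j,c,w)$. For $j\notin J_s(w)$ we have $d(g_j,c,w)\le s$. Let $j\in J_s(w)$. If $\ip w\cdot$ is not constant on $W_j$, the top layer of $g_j$ consists of vertex terms only, so $d(g_j,c,w)>s$. If it is constant, $g_j$ has a single layer, and $d(g_j,c,w)\le s$ holds exactly when $g_j(c)=0$. Therefore $w$ is $s$-flat if and only if $d(f,c,w)\le s$ for some $c\in\T$. For $s=1$ this describes $K(f)$. For $s=0$, apply Lemma~\ref{lem:P}(b) and Theorem~\ref{thm:main}(a).
\end{proof}

Orders $k\ge2$ also give new polynomials whose face polynomials have zeros.

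\begin{example}\label{ex:rob}
With $X_i=x_i^2$, Robinson's form is the symmetric sextic
\[
R=X_1(X_1-X_2)^2+(X_1-X_2)^2(X_2-X_3)+X_3(X_1-X_3)(X_2-X_3).
\]
It vanishes at all sign vectors and is not a sum of squares \cite{Ro}. It is not SONC either, since $\Lambda(R)=-3$.

We claim that $Z_{R,\sigma,2}\ge0$ on $\R^3$ for each sign vector $\sigma$. By symmetry let $w_1\ge w_2\ge w_3$. Let $X_i$ act on $\varphi(r)=(r-1)_+^2$ as the shift by $2w_i$. Then $Z_{R,\sigma,2}(w)=(R\varphi)(0)$. The three summands of $R$ give shifted differences of $\varphi$ of orders $2$, $3$ and $2$ with nonnegative steps. These are nonnegative because $\varphi$ and $\varphi'$ are convex.

It follows that, for every integer $m\ge1$,
\[
f=R(x_1,x_2,x_3^m)+x_1^2x_2^2+x_3^2
\]
satisfies $(Z_2)$ at all sign vectors. We compute $q(f)$. Let $w\in K_\sigma(f)$. As the three summands are nonnegative, each is $O(t)$ along $\sigma t^w$. In particular $w_1+w_2\le\frac12$ and $w_3\le\frac12$. Let $M$ be the largest entry of $(w_1,w_2,mw_3)$. If it is attained only once, then $6M\le1$. If it is attained by the first two entries, then $M\le\frac14$. Otherwise $M=mw_3\le m/2$. Hence all $w_i\le m/2$.

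Since $R(x,y,x)=y^2(x^2-y^2)^2$, the vector $(m/2,-m,1/2)$ lies in $K_\sigma(f)$. By Theorem~\ref{thm:main}, $f$ is coercive with order of growth exactly $2/m$, although it has degree at least $6$ on each coordinate axis. By Theorem~\ref{thm:complete} it is not face positive, so none of the criteria in the introduction applies.
\end{example}

Finally we determine the cost of applying Theorem~\ref{thm:main}. The reduction in (b) starts from the same problem as that of \cite{AZ}. Here the truth values are encoded in rates of growth, which allows us to use binomials only.

\begin{theorem}[Complexity]\label{thm:complexity}\
\begin{itemize}
\item[(a)] Fix $n$. Let $f$ be given by its terms, with rational coefficients and exponents in binary. In time polynomial in the input length and in $k$, one can decide whether $f$ satisfies $(Z_k)$ at all sign vectors and, if so, compute $q(f)$.
\item[(b)] If $n$ is part of the input, deciding coercivity is coNP-complete for the polynomials $\sum_j(x^{\alpha_j}-x^{\beta_j})^2$ with $\alpha_j\ne\beta_j$ of degree at most $2$. All of them satisfy $(Z_1)$ at all sign vectors.
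\end{itemize}
\end{theorem}

\begin{proof}
(a) In fixed dimension the cells can be listed in polynomial time. Whether a cell lies in $K_\sigma(f)$ is decided by adding signed coefficients. On each cell $Z_{f,\sigma,k}$ is a polynomial of degree at most $k$. Condition $(Z_k)$ fails at $\sigma$ exactly when, for some cell $E\subseteq K_\sigma(f)$ and some cell $E'$, the set $E$ meets the closure of $\{v\in E'\mid Z_{f,\sigma,k}(v)<0\}$. This is a first-order sentence in $2n+1$ real variables. For a fixed number of variables, such sentences are decidable in time polynomial in their length and degree \cite[Ch.~11]{BPR}. By Theorem~\ref{thm:main}(d), $q(f)$ is found by maximizing each $w_i$ over the closed cells in the sets $K_\sigma(f)$. These are linear programs.

(b) Convexity of $r\mapsto(r-1)_+$ gives $(Z_1)$. Every summand is a nonnegative circuit polynomial that vanishes at $(1,\dots,1)$. By Theorem~\ref{thm:sonc}, the sum is not coercive if and only if some $w$ with a positive entry satisfies
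\begin{equation}\label{eq:relu}
\ip w{\alpha_j}_+=\ip w{\beta_j}_+\qquad\text{for all }j.
\end{equation}
This property is in NP: guess for each $j$ whether the two products are equal or both nonpositive, and solve linear programs.

For hardness we use the NP-complete problem \textsc{One-in-Three 3SAT} \cite{Sch}. Introduce variables $X$ and $Y$, variables $z_\ell$ and $y_\ell$ for every literal $\ell$, and a variable $u_C$ for every clause $C=(\ell_1,\ell_2,\ell_3)$. Let $\bar\ell$ be the negation of $\ell$. Take the binomials
\begin{gather*}
Y-X^2,\qquad z_\ell^2-Xz_\ell,\qquad y_\ell-Yz_\ell,\qquad y_\ell z_{\bar\ell}-Y,\\
u_C-y_{\ell_1}z_{\ell_2},\qquad u_Cz_{\ell_3}-X.
\end{gather*}
Let $w$ solve \eqref{eq:relu}, and write $w(X)$ for the entry belonging to $X$, and so on. If $w(X)\le0$, the first, second, third and fifth binomials give in turn $w(Y)\le0$, $w(z_\ell)\le0$, $w(y_\ell)\le0$ and $w(u_C)\le0$. A solution with a positive entry can thus be scaled to $w(X)=1$, and then $w(Y)=2$.

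By the second binomial, $w(z_\ell)=1$ or $w(z_\ell)\le-1$. The fourth gives $w(y_\ell)=2-w(z_{\bar\ell})\ge1$, and then the third gives $w(y_\ell)=2+w(z_\ell)$. Hence $w(z_\ell)=-w(z_{\bar\ell})\in\{\pm1\}$. The sixth binomial gives $w(u_C)=1-w(z_{\ell_3})\ge0$. Since also $w(y_{\ell_1})+w(z_{\ell_2})\ge0$, the fifth gives
\[
w(z_{\ell_1})+w(z_{\ell_2})+w(z_{\ell_3})=-1.
\]
Declaring $\ell$ true when $w(z_\ell)=1$ makes exactly one literal of each clause true. Conversely, such an assignment defines a solution of \eqref{eq:relu} with $w(X)=1$ by the same formulas.
\end{proof}

\section{Final remarks}\label{sec:fin}

Theorem~\ref{thm:main} weakens the hypothesis of Theorem~\ref{thm:BSk} and strengthens its conclusion to a characterization with exact growth. Some hypothesis is needed. For $g=(x_2-x_1^3-x_1^2)^2$, the term $x_2$ can cancel at most one of $x_1^3$ and $x_1^2$ along a curve $ct^w$ with $w_1>0$. Hence $w_1\le\frac14$ and $w_2\le\frac34$ on $K(g)$, so $q(g)\ge\frac43$, although $g$ is not coercive. The polynomial $g+x_1^2$ is coercive and also has $q\ge\frac43$, but it grows like $\|x\|^{2/3}$ along $g=0$. So not every coercive polynomial is cap positive, and our criterion does not replace the complete semidefinite hierarchy of \cite{AZ}.

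Two questions remain open. Theorem~\ref{thm:complexity}(a) treats one summand and prescribed base points, and we do not know how to search efficiently for the decompositions allowed in Definition~\ref{def:cap}. It would also be useful to have an intrinsic description of the cap positive polynomials with $P(f)\ne\new_\infty(f)$, in the way Theorem~\ref{thm:complete} describes the others.

\end{document}
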